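# A Short Proof that Stability and Topography Coincide under Correlational Learning with Separable Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Sakamoto, Seki and Kobuchi on two-layer networks with binary inputs: for a correlational learning rule and an input relation separable at that rule's threshold, a winner function is topographic if and only if it is stable. With ties either excluded or broken in a fixed order, both directions come from one identity for the winner's lead over a rival.

## 1. Introduction

A mapping between two layers of cells is topographic when closeness of inputs is mirrored by closeness of the cells that respond to them. A classical model of how learning produces such mappings is that of [Willshaw and von der Malsburg 1976]. Their stability was analyzed for neural fields in [Takeuchi and Amari 1979], and layers described by graphs were studied in [Sakamoto and Kobuchi 2000].

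Our subject is Theorem 4 of [Sakamoto, Seki, and Kobuchi 2003], cited below as [SSK]. It identifies the stable winner functions with the topographic ones, for correlational rules and suitably separable input relations. The proof there computes the updated outputs by cases and obtains a sufficient condition for a winner to survive. It then asserts the converse without proof, derives two stability criteria, and treats the two directions of the theorem separately.

We follow only the *lead* of the winner over a rival. This replaces the piecewise output formulas and the cases on the winner's position by one identity. Stability and topography then turn out to be the same condition, that the winner maximizes a function with at most two values. The argument also supplies the converse omitted in [SSK].

The model and the theorem are due to [SSK]. So are the quantity g below, which is their c₁ − c₀, and the observation that separability fixes its sign. We derive everything that we use. We have not seen the text of the later article [Sakamoto, Seki, and Kobuchi 2004], so our comparison is with the proof in [SSK], the only one known to us.

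## 2. The Model

The input units V_I = {1, …, n} and the output units V_O = {1, …, m} carry reflexive symmetric relations E_I and E_O. Write σ_O(i) for the set of E_O-neighbors of an output unit i. For Y ⊆ V_I, write σ_I(Y) for the set of input units with an E_I-neighbor in Y. Fix a nonempty family I of nonempty subsets of V_I, called *input patterns*.

Given a weight matrix W = [w_lk] ∈ [0,1]^{m×n}, output unit l responds to a pattern X with the value

  y_l = Σ_{k∈X} w_lk.

The unit with the largest value is the *winner* f(X). A map f : I → V_O obtained in this way from some matrix is a *winner function*, and 𝒲_f denotes the nonempty set of matrices that produce it.

Ties are not discussed in [SSK]. The reader may either require a winner to be the unique maximizer, or break ties by a fixed order of V_O. Under both conventions, u wins exactly when each lead y_u − y_l, l ≠ u, is positive, or is zero with u having priority over l.

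A *learning rule* is a function δ : {0,1}² → [0,1]. For W ∈ 𝒲_f and Y ∈ I, let (b_k) and (s_l) be the 0–1 indicator vectors of σ_I(Y) and σ_O(f(Y)). Then *Y-learning* at rate α ∈ (0,1) replaces W by the matrix W′ with entries

  w′_lk = (1 − α) w_lk + α δ(b_k, s_l).  (1)

## 3. Separable Relations and Correlational Rules

Closeness of patterns is given by a reflexive relation R_I on I, which need not be symmetric.

**Definition 1.** For X, Y ∈ I, put β(X,Y) = |X ∩ σ_I(Y)| / |X|. For γ ∈ (0,1), the relation R_I is *γ-separable* if β > γ on all pairs in R_I and β < γ on all other pairs.

**Definition 2.** Put v_b = δ(b,1) − δ(b,0) for b = 0, 1. The rule δ is *correlational* if v₀ < 0 < v₁.

## 4. Y-learning and Stability of the Winner

**Definition 3.** A winner function f is *stable* with respect to δ if Y-learning at rate α maps 𝒲_f into itself, for every Y ∈ I and every α ∈ (0,1).

Fix W ∈ 𝒲_f and X, Y ∈ I, and put u = f(X). Let y and y′ be the responses to X before and after Y-learning. Since s is binary, δ(b, s_u) − δ(b, s_l) = v_b (s_u − s_l). Subtracting row l from row u in (1) and summing over k ∈ X therefore gives

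  **y′_u − y′_l = (1 − α)(y_u − y_l) + α g (s_u − s_l)**, where g = Σ_{k∈X} v_{b_k}.  (2)

**Lemma 1.** The unit u remains the winner for X at every rate α ∈ (0,1) if and only if

  g s_u = max_l g s_l.  (3)

*Proof.* Under (3), the last term of (2) is nonnegative, so positive leads stay positive and nonnegative leads stay nonnegative. If instead g s_u < g s_l for some l, then (2) is negative for α close to 1. ∎

## 5. Topographic Mappings and the Main Theorem

**Definition 4.** A winner function f is *topographic* if, for all X, Y ∈ I with σ_O(f(Y)) ≠ V_O,

  (f(X), f(Y)) ∈ E_O ⇔ (X,Y) ∈ R_I.  (4)

**Theorem 2** ([SSK], Theorem 4). In the model of Section 2, let δ be correlational and let R_I be γ-separable, where γ = v₀/(v₀ − v₁). Then a winner function f is topographic if and only if it is stable with respect to δ.

*Proof.* By Lemma 1, f is stable exactly when (3) holds for all X, Y ∈ I. With β = β(X,Y),

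  g = |X| (v₁β + v₀(1 − β)) = |X| (v₁ − v₀)(β − γ),

so g is positive if (X,Y) ∈ R_I and negative otherwise.

If σ_O(f(Y)) = V_O, then s is constant and (3) is automatic. Otherwise s takes both values 0 and 1, since s_{f(Y)} = 1. Then (3) says that s_u = 1 if g > 0 and s_u = 0 if g < 0, which is (4). ∎

The remarks below concern the scope of the statement and are not used in the proof.

**Remark 1 (a single learning rate).** Theorem 2 remains true if Definition 3 is imposed for just one fixed α ∈ (0,1). Only "stable implies topographic" needs checking. If Y-learning at rate α preserves 𝒲_f, then repeating it uses the same b and s at every step. By (1), t steps equal one step at rate 1 − (1 − α)^t. These rates tend to 1, so (2) forces (3), and hence f is topographic.

**Remark 2 (the conventions).** As in Definition 5 of [SSK], stability is defined for winner functions only. For a map produced by no matrix it would be vacuous.

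Some convention on ties is also unavoidable. Take one input unit and two adjacent output units, so that every winner function is topographic. Two equal weights stay equal under learning while their common value moves toward δ(1,1). A tie rule allowed to depend on that value could therefore change the winner.

## 6. Concluding Remarks

For a correlational rule and a v₀/(v₀ − v₁)-separable input relation, the theorem of [SSK] reduces to two observations.

1) Learning mixes the winner's old lead with the term g(s_u − s_l). Hence the winner survives at all rates exactly when it maximizes g s_l.

2) The sign of g records whether the two patterns are close, and s_u records whether their winners are adjacent. Hence this maximization, required for all pairs of patterns, is the topographic condition.

Like the original theorem, this determines which winner functions persist under learning. It makes no claim that learning from arbitrary weights reaches one of them.
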